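\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\rset}{\mathbb R}
\newcommand{\PE}{\mathbb E}
\newcommand{\Ren}{\mathcal R_\alpha}
\newcommand{\Psif}{\Psi_\alpha}
\newcommand{\Tset}{\mathsf T}
\newcommand{\Yset}{\mathsf Y}
\newcommand{\PD}{\mathcal M_{>0}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\lbd}{\boldsymbol\lambda}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\btau}{\boldsymbol\tau}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Monotonic Alpha-divergence Minimisation over Mixture Models\\ for All Real Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
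In this paper, we construct algorithms that update the weights and the components of a mixture model simultaneously and decrease its $\alpha$-divergence to a target at each step, for every real $\alpha$. Daudel, Douc and Roueff obtained such algorithms for $\alpha\in[0,1)$ and asked for an extension beyond that range. For mixtures of $d$-dimensional Student's $t$ densities with $a\geq1$ degrees of freedom, we give closed-form updates of the weights, locations and scale matrices. They use no line search and only require the objective to be finite, and they cover both the $\chi^2$ and the exclusive Kullback-Leibler divergences. We find exactly which learning rates give a decrease for all targets. The threshold for the weights is $1$ if $\alpha\geq0$ and $1+\min(|\alpha|,1/|\alpha|)$ if $\alpha<0$, and for $\alpha\neq1$ the threshold for the components is $(a+d)/(a+d-1)$. Lastly, we prove convergence results, and we show that when $\alpha\notin[0,1]$ a monotonic update based on moments cannot in general converge for Gaussian densities.
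\end{abstract}

\section{Introduction}

Variational Inference approximates a posterior density, known up to a constant, by minimising a divergence over a tractable family. The $\alpha$-divergences provide a scale of such criteria \citep{LT16}. The order $\alpha=1$ gives the exclusive Kullback-Leibler divergence of standard Variational Inference and $\alpha=0$ gives the inclusive one. The order $\alpha=-1$ gives the $\chi^2$ divergence, that is, the variance of the Importance Sampling weights.

The main results of \citet[Theorems 1--3]{DDR23} show that, for $\alpha\in[0,1)$, the weights and the components of a mixture can be updated simultaneously with a guaranteed decrease of the $\alpha$-divergence. Their updates are explicit and need no smoothness of the target. The range $[0,1)$ however contains neither $\alpha=1$ nor $\alpha=-1$, and the logarithmic bound behind their proofs is reversed when $\alpha\notin[0,1]$. Their conclusion proposes two theoretical problems: going beyond $[0,1)$, and proving convergence.

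We extend their monotonicity theorem to all $\alpha\in\rset$, with explicit updates and optimal learning rates. The plan is the following.
\begin{itemize}[wide=0pt,labelindent=\parindent]
\item In Section~\ref{sec:notation}, we fix the notation and the objective.
\item In Section~\ref{sec:single}, we consider one Student's $t$ density. Theorem~\ref{thm:single} gives a closed-form monotonic update for all $\alpha\neq1$, and Theorem~\ref{thm:KL} gives one for $\alpha=1$. Both come from Lemma~\ref{lem:key}, which trades a power of a density ratio for a power of a matrix.
\item In Section~\ref{sec:mixture}, we turn to mixtures. Theorem~\ref{thm:mixture} separates the weights from the components for any kernel and any real $\alpha$. Our main result, Theorem~\ref{thm:main}, states that the resulting algorithm for Student's $t$ mixtures is monotonic and identifies its exact range of learning rates. Theorem~\ref{thm:conv} deals with its convergence.
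\item Section~\ref{sec:related} compares these results with earlier work.
\item Finally, Section~\ref{sec:gauss} shows why Gaussian densities cannot be treated in the same way.
\end{itemize}

\section{Notation and Optimisation Problem}
\label{sec:notation}

Let $\nu$ be a $\sigma$-finite measure on a space $\Yset$, let $(k_\theta)_{\theta\in\Tset}$ be probability densities with respect to $\nu$, and let $p$ be the unnormalised target. Integrals are taken with respect to $\nu$ and are assumed to be computed exactly. We work under the standing assumption of \citet{DDR23}.
\begin{enumerate}[label=\textsf{(A\arabic*)}]
\item\label{A1} We have $k_\theta>0$ for all $\theta\in\Tset$, $p\geq0$ and $0<\int p<\infty$.
\end{enumerate}
Set $f_0(u)=-\log u$, $f_1(u)=u\log u$ and $f_\alpha(u)=(u^\alpha-1)/(\alpha(\alpha-1))$ otherwise. For a positive integrable function $q$, define
\[
\Psif(q;p)=\int f_\alpha(q/p)\,p\;,
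\]
where the integrand on $\{p=0\}$ is $0$ if $\alpha<1$ and $+\infty$ if $\alpha\geq1$. As $f_\alpha$ is convex, $\Psif>-\infty$. For a probability density $q$, we also use R\'enyi's divergence from $\bar p=p/\int p$:
\[
\Ren(q;p)=\frac{1}{\alpha(\alpha-1)}\log\int q^\alpha\bar p^{\,1-\alpha}\quad(\alpha\neq0,1),\qquad \Ren(q;p)=\Psif(q;\bar p)\quad(\alpha=0,1)\;.
\]
It is non-negative and, for fixed $p$, it is an increasing function of $\Psif(q;p)$. The same symbols are used for vectors, with the counting measure in place of $\nu$.

Let $q$ and $rq$ be positive probability densities with $\Psif(q;p)<\infty$. The definitions give
\begin{equation}\label{eq:change}
\Psif(rq;p)-\Psif(q;p)=
\begin{cases}
\int q^\alpha p^{1-\alpha}f_\alpha(r)&\text{if }\alpha\neq1,\\[2pt]
\int q\,\bigl[r\log r-(r-1)\log(p/q)\bigr]&\text{if }\alpha=1.
\end{cases}
\end{equation}
Here $q^\alpha p^{1-\alpha}$, respectively $q\log(p/q)$, is integrable. In particular \eqref{eq:change} is finite when $\log r$ is bounded.

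Let $\mathcal S_J^+$ be the set of probability vectors of length $J$ with positive entries. Our problem is to minimise $\Psif(q;p)$ over the mixtures
\[
q=\sum_{j=1}^J\lambda_jk_{\theta_j},\qquad \lbd\in\mathcal S_J^+,\quad\Theta=(\theta_1,\dots,\theta_J)\in\Tset^J\;.
\]
We write $\PD(d)$ for the symmetric positive definite $d\times d$ matrices, $\preceq$ for the Loewner order and $\|\cdot\|$ for the Euclidean and Frobenius norms.

\section{An Iterative Algorithm for a Student's $t$ Density}
\label{sec:single}

In this section $J=1$, and the family is the following.
\begin{enumerate}[label=\textsf{(B\arabic*)}]
\item\label{B1} We have $\Yset=\rset^d$ with the Lebesgue measure and $\Tset=\rset^d\times\PD(d)$. A real number $a\geq1$ is fixed, $D=a+d$, and for $\theta=(m,\Sigma)$,
\[
k_\theta(y)=\frac{\Gamma(D/2)}{\Gamma(a/2)(a\pi)^{d/2}(\det\Sigma)^{1/2}}\Bigl(1+\frac1a(y-m)^T\Sigma^{-1}(y-m)\Bigr)^{-D/2}.
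\]
\end{enumerate}

\subsection{A Useful Lemma}

Fix the current parameter $\theta=(m,\Sigma)$. Following \citet{KT91}, we merge location and scale by adding one dimension. Let $L=(a\Sigma)^{1/2}$, let $e=(1,0,\dots,0)^T\in\rset^{d+1}$ and set
\[
x=L^{-1}(y-m),\qquad z=z(y)=\frac{1}{\sqrt{1+\|x\|^2}}\begin{pmatrix}1\\x\end{pmatrix},\qquad C_0=\frac{I+(a-1)ee^T}{D}\;.
\]
Thus $z$ is a unit vector and $\tr C_0=1$. A matrix $V\in\PD(d+1)$ defines a new parameter by
\begin{equation}\label{eq:action}
\theta\diamond V=\Bigl(m+\frac{Lw}{v},\ \frac1aL\Bigl(\frac Wv-\frac{ww^T}{v^2}\Bigr)L\Bigr),\qquad\text{where } V=\begin{pmatrix}v&w^T\\w&W\end{pmatrix}.
\end{equation}
We have $\theta\diamond I=\theta$. The map $V\mapsto\theta\diamond V$ is invariant under scaling of $V$, and it is a diffeomorphism from $\{v=1\}$ onto $\Tset$. Finally, put
\[
\chi(V)=\bigl(\det V\cdot(e^TVe)^{a-1}\bigr)^{1/D},\qquad g_V(z)=\chi(V)\,z^TV^{-1}z\;.
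\]

\begin{lem}\label{lem:key}
Assume \ref{B1} and let $V\in\PD(d+1)$. The following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item $k_{\theta\diamond V}/k_\theta=g_V(z)^{-D/2}$.
\item $g_V(z)^s\leq g_{V^s}(z)$ for all unit vectors $z$ and all $s\in\rset\setminus(0,1)$, with equality if $z$ and $e$ are eigenvectors of $V$.
\item $\chi(V)\leq\tr(C_0V)$ and $\int zz^Tk_\theta=C_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $P=W/v-ww^T/v^2$. The Schur complement formulas give $\det V=v^{d+1}\det P$ and
\[
v\,(1+\|x\|^2)\,z^TV^{-1}z=1+(x-w/v)^TP^{-1}(x-w/v)\;.
\]
Hence $k_{\theta\diamond V}/k_\theta=(\det P)^{-1/2}(v\,z^TV^{-1}z)^{-D/2}=g_V(z)^{-D/2}$.

(ii) Jensen's inequality in an eigenbasis of $V$ gives the H\"older--McCarthy inequalities $(z^TV^{-1}z)^s\leq z^TV^{-s}z$ and $(e^TVe)^s\leq e^TV^se$, with equality for eigenvectors. We conclude since $(\det V)^s=\det V^s$ and $a\geq1$.

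(iii) Apply the arithmetic-geometric mean inequality to the eigenvalues of $V$, each with weight $1/D$, and to $e^TVe$, with weight $(a-1)/D$. For the second claim, note that by (i) the derivative of $k_{\theta\diamond V}/k_\theta$ at $V=I$ in a symmetric direction $H$ is
\begin{equation}\label{eq:score}
\frac D2\tr\bigl((zz^T-C_0)H\bigr)\;.
\end{equation}
The derivatives are bounded uniformly in $y$ near $V=I$, so we may differentiate $\int k_{\theta\diamond V}=1$.
\end{proof}

By (i), the ratio of two members of the family is bounded, and so is the ratio of two mixtures with positive weights. Thus $\Psif$ is either finite at all these mixtures or infinite at all of them.

\subsection{The Case $\alpha\neq1$}

Suppose that $\Psif(k_\theta;p)<\infty$, and let $\check\varphi$ be the probability density proportional to $k_\theta^\alpha p^{1-\alpha}$. Define
\begin{equation}\label{eq:S}
C=\int zz^T\check\varphi\;,\qquad S=D\Bigl[C-\Bigl(1-\frac1a\Bigr)\frac{Cee^TC}{e^TCe}\Bigr]\;.
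\end{equation}
Affine hyperplanes are Lebesgue-null, so $C$ is positive definite. Since $Cee^TC\preceq(e^TCe)\,C$, we have $S\succeq(D/a)C$, and $S$ is positive definite too. We also set
\begin{equation}\label{eq:constants}
s_\alpha=\begin{cases}1&\text{if }-2/D\leq\alpha<1,\\-\alpha D/2&\text{if }\alpha<-2/D\text{ or }\alpha>1,\end{cases}
\qquad c_\alpha=\frac{D}{2(1-\alpha)s_\alpha}>0,\qquad\gamma^*=\frac{D}{D-1}\leq2\;.
\end{equation}

\begin{thm}\label{thm:single}
Assume \ref{A1} and \ref{B1}. Let $\alpha\neq1$, $\Psif(k_\theta;p)<\infty$ and $\gamma\in[0,\gamma^*]$. Then $\theta'=\theta\diamond S^{\gamma/s_\alpha}$ satisfies
\[
\Ren(k_{\theta'};p)\leq\Ren(k_\theta;p)-c_\alpha\min\{\gamma,\,D-(D-1)\gamma\}\,\frac{\|S-I\|^2}{2D^2}\;.
\]
\end{thm}

\begin{proof}
Let $\PE$ be the expectation under $\check\varphi$ and let $r=k_{\theta'}/k_\theta$. Write $M_\beta=(\PE\, r^\beta)^{1/\beta}$ for $\beta\neq0$ and $M_0=\exp\PE\log r$, so that
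\begin{equation}\label{eq:mean}
\Ren(k_{\theta'};p)-\Ren(k_\theta;p)=\frac{\log M_\alpha}{\alpha-1}\;.
\end{equation}

(a) \emph{A common upper bound.} We claim that
\begin{equation}\label{eq:Phi}
\frac{\log M_\alpha}{\alpha-1}\leq c_\alpha\Phi(\gamma),\qquad\text{where }\ \Phi(\gamma)=\log\PE\, g_{S^\gamma}(z)=\log\chi(S^\gamma)+\log\tr(S^{-\gamma}C)\;.
\end{equation}
If $-2/D\leq\alpha<1$, then $r^{-2/D}=g_{S^\gamma}$, and the monotonicity of power means gives $\log M_\alpha\geq\log M_{-2/D}=-D\Phi(\gamma)/2$. Dividing by $\alpha-1<0$ yields \eqref{eq:Phi}. Otherwise $s_\alpha=-\alpha D/2\notin[0,1]$, and Lemma~\ref{lem:key} with $V=S^{\gamma/s_\alpha}$ gives $r^\alpha=g_V^{s_\alpha}\leq g_{S^\gamma}$. This yields \eqref{eq:Phi} because $c_\alpha=1/(\alpha(\alpha-1))>0$ in that case.

The function $\Phi$ is convex, being the sum of a linear function and of non-negative multiples of log-sum-exp functions. Also $\Phi(0)=0$. It therefore suffices to prove that
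\[
\Phi(1)\leq-\frac{\|S-I\|^2}{2D^2}\qquad\text{and}\qquad\Phi(\gamma^*)\leq0\;.
\]

(b) \emph{Two trace identities.} From \eqref{eq:S} we get $Se=(D/a)Ce$, and hence
\begin{equation}\label{eq:inverse}
DC=S+(a-1)\frac{See^TS}{e^TSe}\;.
\end{equation}
Let $\omega=e^TS^2e/e^TSe$. The Cauchy--Schwarz inequality gives $e^TSe\leq(e^TS^2e)^{1/2}\leq\omega$. Since $\tr C=1$, \eqref{eq:inverse} implies
\begin{equation}\label{eq:traces}
\tr S+(a-1)\omega=D,\qquad\tr(S^{-1}C)=1\;.
\end{equation}
In particular the eigenvalues $\sigma_0,\dots,\sigma_d$ of $S$ lie in $(0,D]$.

(c) \emph{The value at $1$.} By \eqref{eq:traces}, $\Phi(1)=\log\chi(S)$ and
\[
-D\Phi(1)=\sum_{i=0}^d(\sigma_i-1-\log\sigma_i)+(a-1)\bigl(\omega-1-\log e^TSe\bigr)\;.
\]
The last term is non-negative, and $\sigma-1-\log\sigma\geq(\sigma-1)^2/(2\max(1,\sigma))$ for all $\sigma>0$. Thus $-D\Phi(1)\geq\|S-I\|^2/(2D)$.

(d) \emph{The value at $\gamma^*$.} As $\gamma^*\leq2$, we have $(e^TS^{\gamma^*}e)^{1/\gamma^*}\leq(e^TS^2e)^{1/2}\leq\omega$. Since $(a-1)+d=D-1$, the arithmetic-geometric mean inequality and \eqref{eq:traces} give, for every $i$,
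\[
\chi(S^{\gamma^*})\,\sigma_i^{1-\gamma^*}\leq\Bigl(\omega^{a-1}\prod_{l\neq i}\sigma_l\Bigr)^{1/(D-1)}\leq\frac{(a-1)\omega+\sum_{l\neq i}\sigma_l}{D-1}=\frac{D-\sigma_i}{D-1}\;.
\]
In other words, $\chi(S^{\gamma^*})S^{-\gamma^*}\preceq(DS^{-1}-I)/(D-1)$. Taking the trace against $C$ and using \eqref{eq:traces} again, we find $\exp\Phi(\gamma^*)\leq1$.
\end{proof}

\begin{ex}[Variance of the importance weights]
For $\alpha=-1$, we have $\check\varphi\propto p^2/k_\theta$ and $s_\alpha=D/2$. The update $\theta'=\theta\diamond S^{2/D}$ never increases $\int p^2/k_\theta$. It uses the target only through the $\check\varphi$-expectation of the bounded matrix $zz^T$.
\end{ex}

\subsection{The Case $\alpha=1$}

When $\alpha=1$, the density $\check\varphi$ no longer depends on $p$ and another construction is needed. Suppose that $\Psi_1(k_\theta;p)<\infty$. Let $u=\log(p/k_\theta)-\int k_\theta\log(p/k_\theta)$, with positive and negative parts $u_+$ and $u_-$, and let $\bar u=\int u_+k_\theta=\int u_-k_\theta$. Define
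\begin{equation}\label{eq:SKL}
\begin{gathered}
A=\int u_+zz^Tk_\theta+(2+\bar u)C_0\;,\qquad B=\int u_-zz^Tk_\theta+(2+\bar u)C_0\;,\\
S=B^{-1/2}\bigl(B^{1/2}AB^{1/2}\bigr)^{1/2}B^{-1/2},\qquad s_1=D\;.
\end{gathered}
\end{equation}
Thus $S$ is the positive definite solution of $SBS=A$.

\begin{thm}\label{thm:KL}
Assume \ref{A1} and \ref{B1}. Let $\Psi_1(k_\theta;p)<\infty$ and $\gamma\in[0,2]$. Then $\theta'=\theta\diamond S^{\gamma/s_1}$ satisfies
\[
\Psi_1(k_{\theta'};p)-\Psi_1(k_\theta;p)\leq-\frac12\tr\bigl(B(S^\gamma-I)(S^{2-\gamma}-I)\bigr)\leq0\;.
\]
For $\gamma=1$, the decrease is at least $\|S-I\|^2/D$.
\end{thm}

\begin{proof}
Let $\PE$ be the expectation under $k_\theta$, let $r=k_{\theta'}/k_\theta$ and $U=S^\gamma$. By \eqref{eq:change} and $\PE\,r=1$, the left-hand side is $\PE[r\log r]-\PE[u(r-1)]$. Lemma~\ref{lem:key} with $V=U^{1/D}$ and $s=\mp D$ gives
\begin{equation}\label{eq:r2}
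r^2\leq\tr(C_0U^{-1})\,z^TUz\;,\qquad r^{-2}\leq\tr(C_0U)\,z^TU^{-1}z\;.
\end{equation}
Using Jensen's inequality under $k_{\theta'}$ and then $\PE\,zz^T=C_0$, we obtain
\[
\PE[r\log r]\leq\log\PE\,r^2\leq\log\tr(C_0U^{-1})+\log\tr(C_0U)\leq\tr\bigl(C_0(U+U^{-1})\bigr)-2\;.
\]
Next, $1-r\leq1/r-1$, so \eqref{eq:r2} and the arithmetic-geometric mean inequality yield
\begin{align*}
-u(r-1)&\leq u_-(r-1)+u_+(1/r-1)\\
&\leq\frac{u_-}{2}\bigl(\tr(C_0U^{-1})+z^TUz\bigr)+\frac{u_+}{2}\bigl(\tr(C_0U)+z^TU^{-1}z\bigr)-|u|\;.
\end{align*}
Take the expectation and add the two bounds. Since $\tr A=\tr B=2+2\bar u$, the sum is
\[
\frac12\bigl(\tr(U^{-1}A)+\tr(UB)-\tr A-\tr B\bigr)\;.
\]
Substituting $A=SBS$ and $U=S^\gamma$ gives the first inequality. The matrix $(S^\gamma-I)(S^{2-\gamma}-I)$ is positive semidefinite for $\gamma\in[0,2]$, and $B\succeq2C_0\succeq2I/D$. The other two claims follow.
\end{proof}

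\section{Extension to Mixture Models}
\label{sec:mixture}

We return to an arbitrary kernel satisfying \ref{A1}. Let $q=\sum_j\lambda_jk_{\theta_j}$ be the current mixture, with $\lbd\in\mathcal S_J^+$ and $\Psif(q;p)<\infty$. We give each component its own target,
\[
p_j=k_{\theta_j}\,p/q\;.
\]
Since $\sum_j\lambda_jp_j=p$ and $k_{\theta_j}/p_j=q/p$, each $p_j$ satisfies \ref{A1} and
\begin{equation}\label{eq:split}
\Psif(q;p)=\sum_{j=1}^J\lambda_j\Psif(k_{\theta_j};p_j)\;.
\end{equation}
All terms of this sum are finite. We can therefore define a target $\bt\in(0,\infty)^J$ for the weights by
\begin{equation}\label{eq:t}
\begin{aligned}
b_j&=\int k_{\theta_j}(p/q)^{1-\alpha},&\qquad t_j&=\lambda_jb_j^{1/(1-\alpha)}&&\text{if }\alpha\neq1,\\
b_j&=\int k_{\theta_j}\log(p/q),&t_j&=\lambda_j\exp(b_j)&&\text{if }\alpha=1.
\end{aligned}
\end{equation}

\begin{thm}\label{thm:mixture}
Assume \ref{A1}. Let $\alpha\in\rset$ and let $q$ be as above. For all $(\lbd',\Theta')\in\mathcal S_J^+\times\Tset^J$, the mixture $q'=\sum_j\lambda'_jk_{\theta'_j}$ satisfies, with $\rho_j=\lambda'_j/\lambda_j$,
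\begin{equation}\label{eq:master}
\Psif(q';p)-\Psif(q;p)\leq\Psif(\lbd';\bt)-\Psif(\lbd;\bt)+\sum_{j=1}^J\lambda_j\rho_j^\alpha\bigl[\Psif(k_{\theta'_j};p_j)-\Psif(k_{\theta_j};p_j)\bigr]\;.
\end{equation}
In particular, $\Psif(q';p)\leq\Psif(q;p)$ as soon as
\begin{align}
\Psif(\lbd';\bt)&\leq\Psif(\lbd;\bt)\;,\label{eq:W}\\
\Psif(k_{\theta'_j};p_j)&\leq\Psif(k_{\theta_j};p_j)\;,\qquad j=1,\dots,J\;.\label{eq:P}
\end{align}
\end{thm}

\begin{proof}
On $\{p>0\}$, the ratio $q'/p$ is the average of the numbers $\rho_jk_{\theta'_j}/p_j$ with weights $\lambda_jp_j/p$. Jensen's inequality thus gives
\[
\Psif(q';p)\leq\sum_j\lambda_j\Psif(\rho_jk_{\theta'_j};p_j)\;.
\]
We have $f_\alpha(\rho u)=\rho^\alpha f_\alpha(u)+f_\alpha(\rho)$ for $\alpha\neq1$, and $f_1(\rho u)=\rho f_1(u)+uf_1(\rho)$. In both cases,
\[
\Psif(\rho_jk_{\theta'_j};p_j)-\Psif(\rho_jk_{\theta_j};p_j)=\rho_j^\alpha\bigl[\Psif(k_{\theta'_j};p_j)-\Psif(k_{\theta_j};p_j)\bigr]\;.
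\]
In view of \eqref{eq:split}, it remains to check that
\[
\sum_j\lambda_j\bigl[\Psif(\rho_jk_{\theta_j};p_j)-\Psif(k_{\theta_j};p_j)\bigr]=\Psif(\lbd';\bt)-\Psif(\lbd;\bt)\;.
\]
Both sides are equal to $\sum_j\lambda_jb_jf_\alpha(\rho_j)$ if $\alpha\neq1$, and to $\sum_j\lambda_j[f_1(\rho_j)-(\rho_j-1)b_j]$ if $\alpha=1$.
\end{proof}

Theorem~\ref{thm:mixture} contains \citet[Theorem 2]{DDR23}. Indeed, for $\alpha\in[0,1)$ the right-hand side of \eqref{eq:master} equals $\sum_j\lambda_j\int k_{\theta_j}(p/q)^{1-\alpha}f_\alpha(\rho_jk_{\theta'_j}/k_{\theta_j})$. Bounding $f_\alpha(u)$ by $\log(u)/(\alpha-1)$ produces the sum of the two quantities that they require to be non-positive.

\subsection{Choice of $(\lbd_n)_{n\geq1}$}

Define $\eta_\alpha^*=1$ for $\alpha\geq0$ and $\eta_\alpha^*=1+\min(|\alpha|,1/|\alpha|)$ for $\alpha<0$.

\begin{prop}\label{prop:weights}
Let $\alpha\in\rset$, $\eta\geq0$ and $J\geq2$. The update $\lambda'_j\propto\lambda_j^{1-\eta}t_j^\eta$ satisfies \eqref{eq:W} for all $\lbd\in\mathcal S_J^+$ and all $\bt\in(0,\infty)^J$ if and only if $\eta\leq\eta^*_\alpha$.
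\end{prop}

\begin{proof}
Rescaling $\bt$ affects neither $\lbd'$ nor \eqref{eq:W}, so we take $\bt\in\mathcal S_J^+$. For $x\in\rset$, let $\lbd^{(x)}$ be the probability vector proportional to $(\lambda_j^xt_j^{1-x})_j$, and let $\Lambda(x)=\log\sum_j\lambda_j^xt_j^{1-x}$. The function $\Lambda$ is convex and $\Lambda(0)=\Lambda(1)=0$. A direct computation gives
\[
h(x):=\Ren(\lbd^{(x)};\bt)=\frac{\Lambda(\alpha x)-\alpha\Lambda(x)}{\alpha(\alpha-1)}=x^2\,\Lambda[0,x,\alpha x]\;,
\]
where the bracket is the second divided difference and the cases $\alpha=0,1$ are understood by continuity. Condition \eqref{eq:W} reads $h(1-\eta)\leq h(1)$.

(a) \emph{Sufficiency.} For $x\geq0$, we have $h'(x)=(\Lambda'(\alpha x)-\Lambda'(x))/(\alpha-1)\geq0$, which becomes $x\Lambda''(x)\geq0$ if $\alpha=1$. This settles $\eta\in[0,1]$. Now let $\alpha=-\beta<0$ and $\eta=1+c$ with $0<c\leq\min(\beta,1/\beta)$. We need
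\[
\Lambda(\beta c)+\beta\Lambda(-c)\leq\Lambda(-\beta)\;.
\]
By convexity, $\Lambda(\beta c)\leq0$, $\Lambda(-\beta)\geq0$ and $\beta\Lambda(-c)\leq c\Lambda(-\beta)$. Since $c\leq1$, the inequality follows.

(b) \emph{Necessity.} Let $I_x$ be the convex hull of $\{0,x,\alpha x\}$. If $\eta>\eta_\alpha^*$, then $I_{1-\eta}\not\subset I_1$. Choose $x_0\in I_{1-\eta}\setminus I_1$ different from $1-\eta$ and $\alpha(1-\eta)$. For $J=2$, take $\bt\propto(1,\rme^{-Rx_0})$ and $\lbd\propto(1,\rme^{R(1-x_0)})$. Up to an affine function, $\Lambda(x)/R$ is $R^{-1}\log(1+\rme^{R(x-x_0)})$. As $R\to\infty$, this converges to $(x-x_0)_+$, together with its derivative away from $x_0$. The second divided difference of the limit is positive when $x_0$ lies strictly between the extreme nodes, and zero when $x_0$ lies outside. Hence $h(1-\eta)/R$ has a positive limit while $h(1)/R\to0$, and \eqref{eq:W} fails for large $R$. For $J>2$, split the first entries of $\bt$ and $\lbd$ into $J-1$ equal parts, which leaves $\Lambda$ unchanged.
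\end{proof}

We make two comments.
\begin{itemize}
\item For $\alpha\neq1$, the update is $\lambda'_j\propto\lambda_jb_j^{\eta/(1-\alpha)}$. It still satisfies \eqref{eq:W} if $b_j$ is replaced by $b_j+\kappa$ with $\kappa\geq0$. Indeed, Proposition~\ref{prop:weights} then gives $\sum_j\lambda_j(b_j+\kappa)f_\alpha(\rho_j)\leq0$, and $\sum_j\lambda_jf_\alpha(\rho_j)\geq0$ by convexity.
\item For $\alpha\in[0,1)$, the component updates of \citet[Corollaries 4 and 5]{DDR23} satisfy \eqref{eq:P}, by their Corollaries 1 and 2 applied to the target $p_j$. These updates can therefore be paired with any exponent on $b_j$ up to $1/(1-\alpha)$, whereas their Theorem 3 stops at $1$. This applies in particular to Gaussian mixtures.
\end{itemize}

\subsection{Choice of $(\Theta_n)_{n\geq1}$}

Under \ref{B1}, Section~\ref{sec:single} provides explicit solutions of \eqref{eq:P} for every $\alpha$. Write $q_n=\sum_j\lambda_{j,n}k_{\theta_{j,n}}$.

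\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Student's $t$ mixture optimisation for $\alpha\in\rset$.}

\smallskip
\textbf{At iteration $n$,} for all $j=1,\dots,J$:
\begin{enumerate}[nosep]
\item Compute $t_{j,n}$ by \eqref{eq:t} with $q=q_n$.
\item Compute $S_{j,n}$ by \eqref{eq:S} if $\alpha\neq1$, or by \eqref{eq:SKL} if $\alpha=1$, for the parameter $\theta_{j,n}$ and the target $k_{\theta_{j,n}}p/q_n$.
\item Set
\[
\lambda_{j,n+1}=\frac{\lambda_{j,n}^{1-\eta_n}t_{j,n}^{\eta_n}}{\sum_{\ell=1}^J\lambda_{\ell,n}^{1-\eta_n}t_{\ell,n}^{\eta_n}}\;,\qquad\theta_{j,n+1}=\theta_{j,n}\diamond S_{j,n}^{\,\gamma_{j,n}/s_\alpha}\;.
\]
\end{enumerate}}}
\medskip

The iterates do not depend on the normalising constant of $p$. We can now state our main result.

\begin{thm}\label{thm:main}
Assume \ref{B1}. Let $\alpha\in\rset$ and $J\geq1$.
\begin{enumerate}[label=(\roman*)]
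\item Let $p$ satisfy \ref{A1}, and let $(\lbd_1,\Theta_1)\in\mathcal S_J^+\times\Tset^J$ be such that $\Psif(q_1;p)<\infty$. If, for all $j$ and $n$,
\[
0\leq\eta_n\leq\eta^*_\alpha\qquad\text{and}\qquad0\leq\gamma_{j,n}\leq\gamma^*=\frac{a+d}{a+d-1}\;,
\]
then Algorithm 1 is well defined and $\Psif(q_{n+1};p)\leq\Psif(q_n;p)$ for all $n\geq1$.
\item Conversely, let $\eta_1=\eta\geq0$ and $\gamma_{j,1}=\gamma\geq0$ for all $j$. Suppose that $J\geq2$ and $\eta>\eta_\alpha^*$, or that $\alpha\neq1$ and $\gamma>\gamma^*$. Then there exist a positive integrable $p$ and $(\lbd_1,\Theta_1)\in\mathcal S_J^+\times\Tset^J$ such that $\Psif(q_1;p)<\Psif(q_2;p)<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
If $\Psif(q_n;p)<\infty$, then by \eqref{eq:split} all the quantities in iteration $n$ are well defined. Condition \eqref{eq:W} holds by Proposition~\ref{prop:weights}, and trivially if $J=1$. Condition \eqref{eq:P} holds by Theorem~\ref{thm:single} or Theorem~\ref{thm:KL}. Theorem~\ref{thm:mixture} gives $\Psif(q_{n+1};p)\leq\Psif(q_n;p)<\infty$, and we conclude by induction.
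\end{proof}

Assertion (ii) is proved in Appendix~\ref{app:sharp}.

\subsection{Convergence}

The decrease can be quantified, and this leads to convergence. For simplicity we take unit learning rates.

\begin{thm}\label{thm:conv}
In the setting of Theorem~\ref{thm:main}(i), let $\eta_n=\gamma_{j,n}=1$. Set $c=c_\alpha/(4D^2)$ if $\alpha\neq1$ and $c=1/D$ if $\alpha=1$, and define
\[
\mathcal E_n=\Ren(\lbd_n;\lbd_{n+1})+c\sum_{j=1}^J\lambda_{j,n+1}\|S_{j,n}-I\|^2\;.
\]
\begin{enumerate}[label=(\roman*)]
\item We have $\mathcal E_n=0$ if and only if $(\lbd_n,\Theta_n)$ is a stationary point of the objective. Moreover $\mathcal E_n\leq\Ren(q_n;p)-\Ren(q_{n+1};p)$, so that $\min_{n\leq N}\mathcal E_n\leq\Ren(q_1;p)/N$ for all $N\geq1$.
\item If $(\lbd_n,\Theta_n)_{n\geq1}$ has a cluster point in $\mathcal S_J^+\times\Tset^J$, then the whole sequence converges to it. This point is stationary, and the corresponding mixture $q_*$ satisfies $\Ren(q_n;p)-\Ren(q_*;p)=o(1/n)$.
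\item If $J=1$, such a cluster point always exists. If in addition $\alpha\leq0$, it is the unique global minimiser.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:conv}.

\section{Related Work}
\label{sec:related}

\subsection{Monotonic Algorithms for Mixtures \citep{DDR23}}

The idea of imposing separate conditions on the weights and on the components is taken from \citet{DDR23}, who extended the case $\alpha=0$ of \citet{Cappe08}. Their Example 5 treats Student's $t$ mixtures for $\alpha\in[0,1)$ when $\int(1+\|y\|^2)^{1/(1-\alpha)}p<\infty$. Theorem~\ref{thm:main} removes both restrictions, by means of a different update. Their example also adapts the degrees of freedom, which we keep fixed.

For $\alpha=1$, inequality \eqref{eq:master} is the variational bound of \citet{AZN20}, who optimise it over Gaussian mixtures by trust-region steps. What is new at that order is the closed-form update of Theorem~\ref{thm:KL} and its guarantee for arbitrary targets.

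\subsection{The Power Descent \citep{DDP21}}

Our weights update is the Power Descent of \citet{DDP21}, or the Entropic Mirror Descent if $\alpha=1$. With \emph{fixed} components, its monotonicity for $\eta\leq1$ is due to them, and its monotonicity for $\alpha<0$ and $\eta\leq\eta_\alpha^*$ is \citet[Proposition 2]{DDR23}. We show that the same range remains valid when the components move, and that it cannot be enlarged.

\subsection{Fitting a Single Density}

For $\gamma=1$ and $-2/D\leq\alpha<1$, the update of Theorem~\ref{thm:single} sets $m$ and $\Sigma$ to the mean and covariance matrix of the density proportional to $\check\varphi/(1+\|x\|^2)$. Two cases of it are known. For $\alpha=0$, it is the modified EM iteration of \citet{KTV94}. For $\alpha=-2/D$, it is the escort moment matching of \citet{GCE23}, used for Importance Sampling by \citet{GBCE24}. In these last two works the order is tied to $a+d$ and there is one component.

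Steps along matrix geodesics, with a numerical check of the objective, are used for scatter estimation by \citet{DNS16}. Damping a multiplicative update by an exponent is a standard device in matrix factorisation \citep{FI11}, where updates that solve an equation $SBS=A$ also occur \citep{Sawada13}. Convergence for a single density from an exponential family is studied by \citet{GCE22} and \citet{BDR24}. Our proof of Theorem~\ref{thm:conv} uses the method of \citet{AMA05} in (ii), and geodesic convexity as in \citet{Wiesel12} in (iii). Table~\ref{tab:recap} collects the closest comparisons.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
&Earlier range&Present range\\
\midrule
Simultaneous monotonic updates, any kernel&$\alpha\in[0,1]$&$\alpha\in\rset$\\
Closed-form updates for Student's $t$ mixtures&$\alpha\in[0,1)$&$\alpha\in\rset$\\
Rate $\eta$ with moving components, $\alpha\in[0,1)$&$\eta\leq1-\alpha$&$\eta\leq1$ (optimal)\\
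Rate $\eta$ with moving components, $\alpha\notin[0,1]$&none&$\eta\leq\eta^*_\alpha$ (optimal)\\
\bottomrule
\end{tabular}
\caption{Guarantees in the works discussed above and in this paper.}
\label{tab:recap}
\end{table}

\section{Gaussian Densities: a Closer Look}
\label{sec:gauss}

The Gaussian update of \citet[Example 1]{DDR23} and the update of Theorem~\ref{thm:single} both depend on finitely many moments of $\varphi_p=k_\theta^\alpha p^{1-\alpha}$. We now show that for Gaussian densities and $\alpha\notin[0,1]$, a monotonic update of this kind can move the covariance matrix in one direction only.

Let $k_\theta$ be the Gaussian density on $\rset^d$ with a given parameter $\theta=(m,\Sigma)$. Let $\mathcal P$ be the set of continuous positive integrable targets $p$ for which $\varphi_p$ has finite moments of all orders. A \emph{moment rule} is a map $p\mapsto\theta'=(m',\Sigma')=G(\int w\,\varphi_p)$, where $w:\rset^d\to\rset^K$ is measurable with at most polynomial growth and $G$ is arbitrary. Both $w$ and $G$ may depend on $\theta$ and on the iteration.

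\begin{prop}\label{prop:gauss}
Let $\alpha\notin[0,1]$, and consider a moment rule such that $\Psif(k_{\theta'};p)\leq\Psif(k_\theta;p)$ for all $p\in\mathcal P$. Then, for all $p\in\mathcal P$, we have $\Sigma'\succeq\Sigma$ if $\alpha<0$ and $\Sigma'\preceq\Sigma$ if $\alpha>1$.
\end{prop}

\begin{proof}
Suppose that the conclusion fails for some $p$, and let $r=k_{\theta'}/k_\theta$. There is a unit vector $\xi$ with $\alpha\,\xi^T(\Sigma^{-1}-\Sigma'^{-1})\xi>0$. Thus, for some $\epsilon>0$ and all large $R$, we have $r^\alpha\geq\rme^{\epsilon R^2}$ on the unit ball centred at $R\xi$. Let $\beta_R$ be a continuous probability density supported in that ball.

The image of $C_c(\rset^d)$ under $h\mapsto\int wh$ is a subspace of $\rset^K$. Choose $h_1,\dots,h_l\in C_c(\rset^d)$ whose images form a basis of it. Since $\rme^{-R}\int w\beta_R\to0$, there are linear combinations $\tilde h_R$ of the $h_i$, with coefficients tending to zero, such that $\int w\tilde h_R=\rme^{-R}\int w\beta_R$. For large $R$ we have $\varphi_p-\tilde h_R>0$, and so
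\[
\varphi_p-\tilde h_R+\rme^{-R}\beta_R=\varphi_{p_R}
\]
for some $p_R\in\mathcal P$ that agrees with $p$ outside a compact set. The rule returns the same $\theta'$ for $p_R$ and for $p$. However $\int\varphi_{p_R}r^\alpha\geq\rme^{\epsilon R^2-R}$, while $\int\varphi_{p_R}$ is bounded. As $\alpha(\alpha-1)>0$, \eqref{eq:change} gives $\Psif(k_{\theta'};p_R)>\Psif(k_\theta;p_R)$ for large $R$, a contradiction.
\end{proof}

Iterating such rules therefore fails even for a Gaussian target, if its covariance matrix is smaller than the initial one when $\alpha<0$, or larger when $\alpha>1$. In contrast, Theorem~\ref{thm:conv}(iii) holds from every initial parameter.

\section{Conclusion}

We extended simultaneous monotonic optimisation of mixture weights and components to all real orders $\alpha$. For Student's $t$ mixtures, the updates are explicit for every target with a finite objective. The admissible learning rates are known exactly, except for the component rate at $\alpha=1$, where we only prove a sufficient condition. Three further questions remain open: the adaptation of the degrees of freedom for $\alpha\notin[0,1)$, the convergence of the iterates when a weight vanishes or a component degenerates, and the effect of Monte Carlo errors in the integrals.

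\appendix
\section{Deferred Proofs for Section~\ref{sec:mixture}}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:sharp}

(a) \emph{Case $J\geq2$ and $\eta>\eta^*_\alpha$.} By Proposition~\ref{prop:weights}, there are $\lbd,\btau\in\mathcal S_J^+$ such that $\Psif(\lbd';\btau)>\Psif(\lbd;\btau)$, where $\lambda'_j\propto\lambda_j^{1-\eta}\tau_j^\eta$. Fix a unit vector $\xi$ and take
\[
\lbd_1=\lbd,\qquad\theta_{j,1}=(jR\xi,I),\qquad p=\sum_j\tau_jk_{\theta_{j,1}}\;.
\]
The ratio $p/q_1$ lies between $\min_j\tau_j/\lambda_j$ and $\max_j\tau_j/\lambda_j$. For every $y$, its value at $jR\xi+y$ tends to $\tau_j/\lambda_j$ as $R\to\infty$. By dominated convergence, $t_{j,1}\to\tau_j$, and hence $\lbd_2\to\lbd'$. In the same way, for each component, $C\to C_0$ if $\alpha\neq1$ and $A,B\to2C_0$ if $\alpha=1$. In both cases $S_{j,1}\to I$, so $k_{\theta_{j,2}}/k_{\theta_{j,1}}\to1$ uniformly by Lemma~\ref{lem:key}(i). Applying dominated convergence to
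\[
\Psif(q_n;p)=\sum_j\tau_j\int k_{\theta_{j,1}}f_\alpha(q_n/p),\qquad n=1,2,
\]
we get $\Psif(q_1;p)\to\Psif(\lbd;\btau)$ and $\Psif(q_2;p)\to\Psif(\lbd';\btau)$. Any large $R$ gives the claim.

\medskip
(b) \emph{Case $\alpha\neq1$ and $\gamma>\gamma^*$.} Take all the initial components equal to the same $k_\theta$. They all have the target $p$ and receive the same update, so we may assume that $J=1$. Let $p=k_\theta h^{1/(1-\alpha)}$, where $\log h$ is bounded and $\int hk_\theta=1$. Then $p$ is positive and integrable, the objective is finite, and $\check\varphi=hk_\theta$.

By Lemma~\ref{lem:key}(i), the increment \eqref{eq:mean} depends only on the law of $zz^T$ under $\check\varphi$. The same formula defines a functional of the law of $ZZ^T$, for any random unit vector $Z\in\rset^{d+1}$ such that $\PE\,ZZ^T$ is positive definite. This functional is weakly continuous. The matrices $z(y)z(y)^T$ are dense among the rank-one orthogonal projections, so the laws obtained from the above functions $h$ are weakly dense. It is thus enough to find one $Z$ for which the functional is positive.

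Let $(\pi_0,\dots,\pi_d)=(a,1,\dots,1)/D$. For $\epsilon\in(0,1)$, set $\sigma_d=\epsilon$ and $\sigma_i=(D-\epsilon)/(D-1)$ for $i<d$, so that $\sum_i\pi_i\sigma_i=1$. We choose $Z$ as follows.
\begin{itemize}
\item If $-2/D\leq\alpha<1$, the coordinates of $Z$ are $\pm\sqrt{\pi_i\sigma_i}$ with independent uniform signs.
\item Otherwise, $Z$ is the $i$-th canonical basis vector with probability $\pi_i\sigma_i$.
\end{itemize}
In both cases $C=\diag(\pi_i\sigma_i)$ and $S=\diag(\sigma_i)$. Moreover \eqref{eq:Phi} is an equality: in the first case because $g_{S^\gamma}(Z)$ is constant, and in the second by the equality case of Lemma~\ref{lem:key}(ii). Finally, as $\epsilon\to0$,
\[
\Phi(\gamma)=\gamma\sum_i\pi_i\log\sigma_i+\log\sum_i\pi_i\sigma_i^{1-\gamma}=\Bigl(\frac{\gamma}{\gamma^*}-1\Bigr)\log\frac1\epsilon+O(1)\;,
\]
which is positive for small $\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:conv}}
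\label{app:conv}

We write $\zeta=(\lbd,\Theta)$ for a parameter, $\zeta'=(\lbd',\Theta')$ for its update, $q_\zeta$ for the mixture and $F(\zeta)=\Ren(q_\zeta;p)$. Gradients are taken in the affine hull of $\mathcal S_J^+\times\Tset^J$. Note that $\lbd'=\bt/T$, where $T=\sum_jt_j$.

\medskip
\noindent\textbf{Proof of (i).} We first compute the derivatives of $\Psif(q_\zeta;p)$ from \eqref{eq:change} and \eqref{eq:score}. Replacing $\theta_j$ by $\theta_j\diamond V$, the derivative at $V=I$ in the direction $H$ is
\begin{equation}\label{eq:grad}
-\frac D2\lambda_j\tr(G_jH),\qquad G_j=\begin{cases}b_j(C_j-C_0)/(1-\alpha)&\text{if }\alpha\neq1,\\A_j-B_j=S_jB_jS_j-B_j&\text{if }\alpha=1.\end{cases}
\end{equation}
By \eqref{eq:S}, \eqref{eq:inverse} and \eqref{eq:SKL}, $G_j=0$ if and only if $S_j=I$. The derivative for a transfer of weight from component $\ell$ to component $j$ is $(b_j-b_\ell)/(\alpha-1)$ if $\alpha\neq1$, and $b_\ell-b_j$ if $\alpha=1$. By \eqref{eq:t}, these all vanish if and only if $\lbd'=\lbd$. This proves the first claim.

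We turn to the decrease. If $\alpha=1$, then $\Psi_1(\lbd';\bt)-\Psi_1(\lbd;\bt)=-\mathcal R_1(\lbd;\lbd')$, and the claim follows from \eqref{eq:master} and Theorem~\ref{thm:KL}. For $\alpha\neq1$, put $\epsilon_j=\|S_j-I\|^2/(2D^2)$. Since $\tr S_j\leq D$, we have $\|S_j-I\|^2\leq(\tr S_j)^2-2\tr S_j+d+1\leq D^2$, so that $\epsilon_j\leq1/2$. Theorem~\ref{thm:single} gives
\[
\delta_j:=\Ren(k_{\theta_j};p_j)-\Ren(k_{\theta'_j};p_j)\geq c_\alpha\epsilon_j\;.
\]
If $\alpha=0$, normalise $p$. Then $\lambda'_j=t_j=\lambda_j\int p_j$, and \eqref{eq:master} reads $F(\zeta)-F(\zeta')\geq\mathcal R_0(\lbd;\lbd')+\sum_j\lambda'_j\delta_j$, which suffices.

Let finally $\alpha\notin\{0,1\}$ and $\vartheta=\alpha(\alpha-1)$. We have $\lambda_j\rho_j^\alpha b_j=T^{1-\alpha}\lambda'_j$ and $\int k_{\theta'_j}^\alpha p_j^{1-\alpha}=b_j\rme^{-\vartheta\delta_j}$, so that \eqref{eq:master} becomes
\[
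\frac1\vartheta\int q_{\zeta'}^\alpha p^{1-\alpha}\leq\frac{T^{1-\alpha}}{\vartheta}\sum_j\lambda'_j\rme^{-\vartheta\delta_j}\;.
\]
On the other hand, $\int q_\zeta^\alpha p^{1-\alpha}=T^{1-\alpha}\sum_j\lambda_j^\alpha(\lambda'_j)^{1-\alpha}$. Taking logarithms and using $\delta_j\geq c_\alpha\epsilon_j$, we get
\[
F(\zeta)-F(\zeta')\geq\Ren(\lbd;\lbd')-\frac1\vartheta\log\sum_j\lambda'_j\rme^{-\vartheta c_\alpha\epsilon_j}\;.
\]
If $\vartheta<0$, Jensen's inequality bounds the last term, sign included, from below by $c_\alpha\sum_j\lambda'_j\epsilon_j$. If $\vartheta>0$, then $\vartheta c_\alpha=-\alpha D/(2s_\alpha)\in(0,1]$. The inequalities $-\log x\geq1-x$ for $x>0$ and $1-\rme^{-x}\geq x/2$ for $x\in[0,1]$ give the lower bound $(c_\alpha/2)\sum_j\lambda'_j\epsilon_j$. Thus $\mathcal E_n\leq F(\zeta_n)-F(\zeta_{n+1})$ in all cases. Summing over $n$ and using $F\geq0$ proves (i).

\medskip
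\noindent\textbf{Proof of (ii).} Let $\zeta_*$ be a cluster point. By Lemma~\ref{lem:key}(i), the map $\zeta\mapsto q_\zeta(y)/q_{\zeta_*}(y)$ extends holomorphically to a complex neighbourhood of $\zeta_*$ that does not depend on $y$ and on which it stays within $1/2$ of $1$. By \eqref{eq:change} with $q=q_{\zeta_*}$, $F$ is real analytic near $\zeta_*$. \L ojasiewicz's gradient inequality \citep[see][]{AMA05} states that, for such a function, there are $\beta\in(1/2,1)$, $\kappa>0$ and a closed ball $\mathcal K$ centred at $\zeta_*$ on which
\[
\|\nabla F(\zeta)\|\geq\kappa\,|F(\zeta)-F(\zeta_*)|^\beta\;.
\]
Set $\Delta(\zeta)=\|\lbd'-\lbd\|+\sum_j\|S_j-I\|$. By dominated convergence, $\bt$ and all the matrices in the algorithm are continuous in $\zeta$. On $\mathcal K$, they therefore stay in compact subsets of $(0,\infty)^J$ and $\PD(d+1)$. It follows that, for a constant $M$ and all $\zeta\in\mathcal K$,
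\[
\Delta(\zeta)^2\leq M\bigl(F(\zeta)-F(\zeta')\bigr),\qquad\|\zeta'-\zeta\|\leq M\Delta(\zeta),\qquad\|\nabla F(\zeta)\|\leq M\Delta(\zeta)\;.
\]
The first bound follows from (i) and $f_\alpha''>0$. The second follows from the smoothness of \eqref{eq:action}. The third follows from \eqref{eq:grad}, \eqref{eq:inverse} and the bound $|b_j-b_\ell|=O(|\rho_j-\rho_\ell|)$ given by \eqref{eq:t}.

The gaps $e_n=F(\zeta_n)-F(\zeta_*)$ decrease to $0$. If one of them vanishes, the sequence is constant from then on by (i), and we are done. Otherwise, whenever $\zeta_n\in\mathcal K$, concavity gives
\[
e_n^{1-\beta}-e_{n+1}^{1-\beta}\geq(1-\beta)\,e_n^{-\beta}(e_n-e_{n+1})\geq\frac{(1-\beta)\kappa}{M^3}\,\|\zeta_{n+1}-\zeta_n\|\;.
\]
Choose $n_0$ such that $\|\zeta_{n_0}-\zeta_*\|+M^3e_{n_0}^{1-\beta}/((1-\beta)\kappa)$ is less than the radius of $\mathcal K$. By induction, the sequence stays in $\mathcal K$ after $n_0$ and has finite length. It thus converges to $\zeta_*$, and $\nabla F(\zeta_*)=0$ because $\Delta(\zeta_n)\to0$. Finally, $e_n-e_{n+1}\geq\kappa^2M^{-3}e_n^{2\beta}$ for $n\geq n_0$. By convexity, the increments of $e_n^{1-2\beta}$ are then at least $(2\beta-1)\kappa^2M^{-3}$. Hence $e_n=O(n^{-1/(2\beta-1)})=o(1/n)$.

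\medskip
\noindent\textbf{Proof of (iii).} The quantity $(\beta-1)^{-1}\log\int q^\beta\bar p^{\,1-\beta}$, extended by the Kullback-Leibler divergence at $\beta=1$, is non-decreasing in $\beta>0$ \citep[Theorem 3]{vEH14}. Applying this fact, with the two densities exchanged if $\alpha<1/2$, we get
\[
-2\log\int\sqrt{k_{\theta_n}\bar p}\leq\max(\alpha,1-\alpha)\,\Ren(k_{\theta_n};p)\;.
\]
Hence $\int\sqrt{k_{\theta_n}\bar p}$ is bounded away from zero.

Suppose that $(\theta_n)$ has no cluster point. Along a subsequence, either the smallest eigenvalue of $\Sigma_n$ tends to $0$, or it is bounded below and $\|m_n\|+\det\Sigma_n\to\infty$. In the first case $k_{\theta_n}$ concentrates on slabs $E_n$ of vanishing width. In the second, $k_{\theta_n}\to0$ locally uniformly, so it concentrates on the complements $E_n$ of balls that increase slowly to $\rset^d$. In both cases $\int_{E_n}\bar p\to0$ and $\int_{E_n^c}k_{\theta_n}\to0$. The Cauchy--Schwarz inequality on $E_n$ and on $E_n^c$ gives $\int\sqrt{k_{\theta_n}\bar p}\to0$, a contradiction.

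Now let $\alpha\leq0$ and let $\theta_*$ be the limit given by (ii). Any other parameter has the form $\theta_*\diamond V$, where $V$ is not a multiple of $I$. The function $\tau\mapsto\log g_{V^\tau}(z)$ is strictly convex unless $z$ is an eigenvector of $V$, which happens only for a null set of $y$. With $\PE$ the expectation under $\check\varphi$ at $\theta_*$,
\[
F(\theta_*\diamond V^\tau)-F(\theta_*)=\begin{cases}\dfrac{1}{\alpha(\alpha-1)}\log\PE\,g_{V^\tau}(z)^{|\alpha|D/2}&\text{if }\alpha<0,\\[8pt]\dfrac D2\,\PE\log g_{V^\tau}(z)&\text{if }\alpha=0.\end{cases}
\]
This is strictly convex in $\tau$, by H\"older's inequality in the first case. Its derivative at $\tau=0$ vanishes because $\theta_*$ is stationary. It is therefore positive at $\tau=1$.\qed

\end{document}
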